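# The Complexity of Preprocessing Delta-Matroids and Greedoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf F$ be a collection of subsets of $J$, let the cost of each element be known only to lie in an interval, and let $e\in J$. The preprocessing problem asks whether $e$ belongs to a minimum cost member of $\mathbf F$ for some choice of the costs. Lai and Orlin solved it for matroids with the greedy algorithm, allowing intervals of different lengths and several required elements. We determine how much of this survives for delta-matroids, the collections on which the signed greedy algorithm is optimal.

For an even delta-matroid, intervals of equal length, and one required element, a single optimization still suffices. This covers the node sets of the matchings of a graph. For those sets, the problem becomes NP-complete if one interval is slightly shortened, if two nodes are required, or if one selected node may remain unmatched.

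For one required element and every system of intervals, we find the exact deterministic oracle complexity over delta-matroids and over even delta-matroids. If the lengths differ by a factor of at most $R$, then the least error at which $e$ can be in an optimal set is approximable within $R+1$ for delta-matroids and within $(R+1)/2$ for even ones. Any smaller factor is NP-hard to achieve. For greedoids, preprocessing needs exponentially many calls to an optimization oracle.

**Key Words.** Preprocessing, Partial Inverse Optimization, Delta-Matroids, Matchings, Oracle Complexity

## 1. INTRODUCTION

Let $J$ be a set of $n$ elements, and let $\mathbf F$ be a nonempty collection of subsets of $J$. For a cost vector $d$, a member $S$ of $\mathbf F$ is *$d$-optimal* if it minimizes $d(S)=\sum_{j\in S}d_j$ over $\mathbf F$.

### The Weighted Preprocessing Problem.

INSTANCE. A collection $\mathbf F$, an element $e\in J$, and rational vectors $l\le u$.

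QUESTION. Are there a vector $d$ and a set $S\in\mathbf F$ such that

- i. $e\in S$;
- ii. $l\le d\le u$; and
- iii. $S$ is $d$-optimal?

A vector satisfying (ii) is a *scenario*. Often $l=c-Kr$ and $u=c+Kr$, where $c$ is an estimate of the costs, $r$ is a positive vector, and $K\ge0$. The problem is *unweighted* if every $r_j=1$. For given $c$ and $r$, the *radius* $K^*$ is the infimum of the values $K$ for which the answer is yes.

Lai and Orlin [14] proved that the unweighted problem is NP-complete for shortest paths, assignments, and minimum cuts. They solved the weighted problem for matroid bases and for lattices, even when $e$ is replaced by a set of required elements. Thus neither the weights nor the number of required elements affects the complexity of any of their preprocessing problems.

Their matroid theorem rests on the greedy algorithm. A signed form of that algorithm is optimal exactly on the *delta-matroids* (Bouchet [3]; Chandrasekaran and Kabadi [7]). A delta-matroid is *even* if the cardinalities of its members all have the same parity. The bases of a matroid are one example. Another is the collection of *matchable sets* of a graph, the node sets of its matchings, whose polytope was described by Balas and Pulleyblank [1].

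We show that the unweighted problem for an even delta-matroid is easy. The answer is yes exactly when requiring $e$ raises the minimum estimated cost by at most $2K$. We then show that this extension of the matroid theorem is tight in the following senses.

1. For matchable sets, the problem is NP-complete if a single interval is shorter than the others by an arbitrarily small fixed amount. With equal intervals it is NP-complete if two nodes are required, or if evenness is dropped by allowing one unmatched node.
2. If $1\le r_j\le R$ for all $j$, then two optimizations approximate the radius within $(R+1)/2$ for even delta-matroids, and within $R+1$ for all delta-matroids. Any smaller factor is NP-hard to achieve, and needs exponentially many calls in the oracle model.
3. For every choice of $l$, $u$ and $e$, the deterministic oracle complexity over either class is exactly $1$ or exactly $2^{|W|}$, and we say which. Here $W$ is the set of elements whose intervals contain both $l_e$ and $-l_e$.

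The closing sentence of [14] states that preprocessing also reduces to optimization for greedoids. The word may be a slip for "lattice". We show that every oracle reduction for greedoids needs $\Omega(2^n/\sqrt n)$ calls, even in the unweighted case.

### Relation to Interval Data and Partial Inverse Optimization.

The weighted model goes back to work on scheduling, such as that of Lai and Sotskov [15]. The same question was answered for spanning trees by Yaman, Karaşan, and Pınar [17], and studied for matroids by Kasperski and Zieliński [13].

Computing the radius is a minimax partial inverse problem. Bérczi, Mendoza-Cadena, and Soto [2] classify several such problems for matroids, and ask which other structures remain tractable. Grüne et al. [11] prove that preprocessing is $\Sigma_2^p$-complete for a large class of NP-hard optimization problems. We know of no earlier treatment of preprocessing for delta-matroids.

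Several of our tools are borrowed. Lemma 1 is the greedy theorem of [3] and [7]. Lemma 2 restates bisubmodularity and the tightness of even delta-matroids (see Bouchet [6]). Hiding one set from an oracle is the method of Lovász [16] and of Jensen and Korte [12]. Delta-matroids obtained by deleting vertices of a cube appear in Funk, Mayhew, and Noble [8].

Section 2 reduces preprocessing to a question about sign vectors. Section 3 contains the NP-hardness results, and Section 4 the oracle lower bounds. Sections 5 and 6 give the matching upper bounds, and Section 7 concludes.

## 2. NOTATION AND BACKGROUND

### Delta-Matroid Terminology

We write $S+j$ for $S\cup\{j\}$, and $\oplus$ for symmetric difference. The collection $\mathbf F$ is a *delta-matroid* if, for all $S,T\in\mathbf F$ and $x\in S\oplus T$, there is an $x'\in S\oplus T$ such that $S\oplus\{x,x'\}\in\mathbf F$. The choice $x'=x$ is permitted.

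Two operations plainly preserve this axiom. One is *twisting* by a set $X$, which replaces each member $S$ by $S\oplus X$. The other is erasing a given element from every member.

The matchable sets of a graph, including $\emptyset$, form an even delta-matroid [5]. A node set $S$ is *nearly matchable* if the subgraph it induces has a matching that misses at most one node. If we add a node $y$ adjacent to all others, then $S$ is nearly matchable exactly when $S$ or $S+y$ is matchable. So the nearly matchable sets also form a delta-matroid. For both collections, optimization is a minimum cost matching problem in which edge $\{i,j\}$ costs $d_i+d_j$.

If $S$ is optimal for some scenario, then it is optimal for the scenario that equals $l$ on $S$ and $u$ elsewhere. Hence the preprocessing problems for these two collections are in NP, with any number of required elements.

A *sign vector* has entries in $\{-1,0,1\}$. We write $\sigma\preceq\sigma'$ if $\sigma'$ agrees with $\sigma$ on the nonzero entries of $\sigma$. For $t>0$, let $d^t$ be the sign vector whose $j$-th entry is the sign of $d_j$ if $|d_j|\ge t$, and is $0$ otherwise.

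**Lemma 1.** ([3], [7]) *Let $\mathbf F$ be a delta-matroid. For every chain $\sigma^1\preceq\dots\preceq\sigma^k$, some member of $\mathbf F$ is $\sigma^i$-optimal for all $i$. Moreover, a member is $d$-optimal if and only if it is $d^t$-optimal for all $t>0$.*

**Proof.** Extend the chain to a maximal one, and number the elements in the order in which they become nonzero. After twisting by the set of negative entries, the task is to minimize $|S\cap\{1,\dots,i\}|$ for all $i$ at once.

Let $S$ be the member with the lexicographically smallest incidence vector. For a given $i$, choose a minimizer $T$ that agrees with $S$ on the longest possible initial segment. Suppose that the first disagreement is at some $x\le i$. Then $x\in T\setminus S$. The exchange axiom gives a member $T\oplus\{x,x'\}$ with $x'\ge x$. This member is again a minimizer and agrees with $S$ on a longer segment, a contradiction. So $S$ is a minimizer.

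The vectors $d^t$ form a finite chain, and $d$ is a combination of them with positive coefficients. Since they have a common minimizer, the second statement follows. ♦

### Thresholds and Patterns

In the rest of this section $\mathbf F$ is a delta-matroid. Let $\chi$ be the unit vector of $e$. The *threshold* of $d$ is

$$\tau(d)=\min\{d(S):S\in\mathbf F,\ e\notin S\}-\min\{d(S\setminus\{e\}):S\in\mathbf F,\ e\in S\},$$

where $\min\emptyset=\infty$. It does not depend on $d_e$. Some $d$-optimal set contains $e$ exactly when $d_e\le\tau(d)$. Thus the answer to the preprocessing problem is yes exactly when $\tau(d)\ge l_e$ for some scenario $d$.

A *pattern* is a sign vector $\sigma$ with $\sigma_e=0$. It *forces $e$ in* if every $\sigma$-optimal set contains $e$. It *forces $e$ out* if no $\sigma$-optimal set does. Let $\pi(d,t)$ be the pattern obtained from $d^t$ by setting the entry of $e$ to $0$.

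**Lemma 2.** *(a) Let $\sigma\preceq\sigma'$ be patterns. If $\sigma$ forces $e$ in, then so does $\sigma'$. If $\sigma$ forces $e$ out, then so does $\sigma'$.*

*(b) If $\mathbf F$ is even, then every pattern that is nonzero on all of $J\setminus\{e\}$ forces $e$ in or forces $e$ out.*

**Proof.** (a) Suppose that $\sigma$ forces $e$ in. By Lemma 1, some $S$ is optimal for $\sigma$, $\sigma'$ and $\sigma'+\chi$, and this $S$ contains $e$. A $\sigma'$-optimal set without $e$ would be cheaper than $S$ under $\sigma'+\chi$, so there is none. The other case is the same with $\sigma'-\chi$.

(b) For such a pattern, $\sigma(S)\equiv|S\setminus\{e\}|\pmod 2$. So a member with $e$ and a member without $e$ never have the same cost. ♦

**Lemma 3.** *Let $\theta>0$. Then $\tau(d)\ge\theta$ if and only if $\pi(d,\theta)$ forces $e$ in. Also, $\tau(d)\le-\theta$ if and only if $\pi(d,\theta)$ forces $e$ out.*

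**Proof.** Set $d_e=\theta$ and $\sigma=\pi(d,\theta)$. Then $d^\theta=\sigma+\chi$, and $d^t\preceq\sigma$ for $t>\theta$. So $\sigma$ can be inserted into the chain of the vectors $d^t$. By Lemma 1, some set is both $d$-optimal and $\sigma$-optimal. If $\sigma$ forces $e$ in, this set contains $e$, and so $\tau(d)\ge\theta$.

Conversely, let a $d$-optimal set $S$ contain $e$. By Lemma 1 it is $(\sigma+\chi)$-optimal. Hence $\sigma(T)\ge\sigma(S)+1$ for every member $T$ without $e$, and $\sigma$ forces $e$ in.

Twisting by $\{e\}$ negates $\tau$ and interchanges "in" and "out". This gives the second statement. ♦

Suppose that $\theta=l_e>0$. We call an element $j\ne e$

- *wide* if $l_j\le-\theta$ and $u_j\ge\theta$;
- *narrow* if $l_j>-\theta$ and $u_j<\theta$;
- *negative* if $l_j\le-\theta$ and $u_j<\theta$;
- *positive* if $l_j>-\theta$ and $u_j\ge\theta$.

Let $W$ be the set of wide elements. For $Z\subseteq W$, define the pattern $\sigma^Z$ to be $-1$ on $Z$ and on the negative elements, $+1$ on $W\setminus Z$ and on the positive elements, and $0$ on the narrow elements.

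**Lemma 4.** *If $l_e>0$, then the answer to the Weighted Preprocessing Problem is yes if and only if $\sigma^Z$ forces $e$ in for some $Z\subseteq W$.*

**Proof.** Every scenario $d$ satisfies $\pi(d,\theta)\preceq\sigma^Z$ for $Z=\{j\in W:d_j<0\}$. Conversely, $\sigma^Z=\pi(d,\theta)$ for the scenario that equals $l$ where $\sigma^Z$ is $-1$ and equals $u$ elsewhere. Now apply Lemmas 2(a) and 3. ♦

## 3. HARDNESS RESULTS FOR MATCHINGS AND MATRICES

The first two theorems of this section start from the following NP-complete problem [9].

### Independent Set.

INSTANCE. An undirected graph $H$, and an integer $k$ between $2$ and the number of its nodes.

QUESTION. Does $H$ have $k$ pairwise nonadjacent nodes?

Form a graph $G$ by adding to $H$ a clique $C$ of $k$ new nodes, each adjacent to every node of $H$. Name two nodes of the clique $e$ and $y$, and let $B=C\setminus\{e,y\}$.

**Lemma 5.** *Suppose that $l_e>0$, the nodes of $H$ are wide, the nodes of $B$ are negative, and $y$ is narrow. Then the answer for the matchable sets of $G$ is yes if and only if $H$ has an independent set of size $k$. The same holds for the nearly matchable sets of $G-y$, with no assumption on $y$.*

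**Proof.** For every node set $Z$ of $H$ and every $S$, we have

$$\sigma^Z(S)\ge-|Z|-|B|,\quad\text{with equality exactly when } S\setminus\{e,y\}=Z\cup B. \tag{1}$$

Suppose first that $Z$ is an independent set of size $k$. Then $Z\cup C$ is matchable and attains equality in (1). A set that attains equality and omits $e$ has at most $k-1$ nodes outside $Z$, so it is not matchable. Hence $\sigma^Z$ forces $e$ in.

Suppose next that $H$ has no independent set of size $k$, and let $Z$ be arbitrary. Take a maximal matching in the subgraph induced by $Z$. The nodes that it misses are independent, so there are at most $k-1$ of them.

If there are exactly $k-1$, match them to $B+y$. Otherwise match them into $B$, and pair the remaining nodes of $B$ with each other, using $y$ if one is left over. In either case $Z\cup B$ or $(Z\cup B)+y$ is matchable. By (1), $\sigma^Z$ does not force $e$ in.

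Lemma 4 now proves the first statement. The second statement is the special case $l_y=u_y=0$. ♦

**Theorem 1.** *Each of the following problems is NP-complete.*

*(a) The Weighted Preprocessing Problem for matchable sets, where one interval has length $2-\varepsilon$ and all others have length $2$. Here $\varepsilon$ is any fixed rational in $(0,2]$.*

*(b) The unweighted problem for matchable sets, with condition (i) requiring two given nodes.*

*(c) The unweighted problem for nearly matchable sets.*

**Proof.** Give $e$ the interval $[1,3]$, each node of $H$ the interval $[-1,1]$, and each node of $B$ the interval $[-2,0]$. Lemma 5 proves (c). It also proves (a) once $y$ is given the interval $[-1+\varepsilon/2,\ 1-\varepsilon/2]$.

For (b), give $y$ the interval $[0,2]$, and require both $e$ and $y$. If an optimal set contains both, then it remains optimal when $d_y$ is lowered to $0$. By Lemma 5 with $l_y=u_y=0$, the graph $H$ has an independent set of size $k$.

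Conversely, let $Z$ be such an independent set. The proof of Lemma 5 shows that $Z\cup C$ is $\sigma^Z$-optimal, and that every matchable set without $e$ costs at least $1$ more. So $Z\cup C$ is optimal for the scenario $\sigma^Z+\chi$, and it contains $e$ and $y$. ♦

**Theorem 2.** *Fix a rational $R\ge1$, and let every $r_j$ be $1$ or $R$. For nearly matchable sets, it is NP-hard to distinguish $K^*\le1$ from $K^*\ge R+1$. If $R>1$, then for matchable sets it is NP-hard to distinguish $K^*\le1$ from $K^*\ge(R+1)/2$.*

**Proof.** Let $c_e=R+1$, let $c_j=-(R+1)$ on $B$, and let $c_j=0$ elsewhere. Let $r_j=R$ on the nodes of $H$, and let $r_j=1$ elsewhere.

Suppose that $1\le K<R+1$. Then $\theta=l_e=R+1-K$ satisfies $0<\theta\le KR$. So the nodes of $H$ are wide. The nodes of $B$ have $u_j=-\theta$ and are negative. The node $y$ is narrow exactly when $K<\theta$, that is, when $K<(R+1)/2$.

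Now apply Lemma 5. If the independent set exists, then the answer is yes at $K=1$. If it does not, then the answer is no for all $K<R+1$ in the first problem, and for all $K<(R+1)/2$ in the second. ♦

### Linear Delta-Matroids.

Let $M$ be a skew-symmetric $J\times J$ matrix with zero diagonal. The sets $S$ for which $M[S,S]$ is nonsingular, including $\emptyset$, form an even delta-matroid $\mathbf F(M)$ [4]. Such a representation makes the delta-matroid parity problem tractable [10]. It does not do the same for preprocessing, over any field.

If $X$ indexes a row basis of $M[U,U]$, then it also indexes a column basis, and so $M[X,X]$ is nonsingular. This yields the following standard fact.

**Matrix Property.** *Let $Z\subseteq U\subseteq J$. There is an $S\in\mathbf F(M)$ with $Z\subseteq S\subseteq U$ if and only if the rows of $M[Z,U]$ are linearly independent.*

**Theorem 3.** *Fix a field and a rational $R>1$. For $\mathbf F(M)$, where $M$ has entries $0,\pm1$ and every $r_j$ is $1$ or $R$, it is NP-hard to distinguish $K^*\le1$ from $K^*\ge(R+1)/2$.*

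**Proof.** We transform from 3-SAT. Regard the clauses $C_1,\dots,C_m$ as disjoint sets of occurrences of literals. Two occurrences *conflict* if their literals are complementary. Let $W$ consist of all occurrences $p$ and all ordered conflicting pairs $(p,q)$. For a vector $x$ indexed by $W$, consider the equations

$$x_{(p,q)}-x_p=0\ \text{ for each pair }(p,q),\qquad x(C_i)-x(C_1)=0\ \text{ for } i=2,\dots,m. \tag{2}$$

Let $Y$ have one element for each equation, and let $J=(W\cup Y)+e$. Define $M$ as follows.

- The columns of $M[W,Y]$ are the coefficient vectors of (2).
- The column $M[W,e]$ is the incidence vector of $C_1$.
- For each conflict, the two entries joining $(p,q)$ and $(q,p)$ are $1$ and $-1$.
- Every entry not determined by these rules and skew-symmetry is $0$.

Let $c=(R+1)\chi$, let $r_j=R$ on $W$, and let $r_j=1$ elsewhere. For $1\le K<(R+1)/2$, the elements of $W$ are wide and those of $Y$ are narrow. By Lemma 4, it suffices to show that some $\sigma^Z$ forces $e$ in exactly when the formula is satisfiable.

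Suppose that the formula is satisfiable. Select one true occurrence in each clause. Let $Z$ consist of the selected occurrences $p$ and all pairs $(p,q)$ with $p$ selected. Then $M[Z,Z]=0$. The solutions of (2) supported in $Z$ are the multiples of the incidence vector of $Z$, and that vector has $x(C_1)=1$. So the rows of $M[Z,Z\cup Y]$ are dependent, and they become independent when column $e$ is added. By the Matrix Property there are members $S$ with $S\cap W=Z$, and all of them contain $e$. These are the $\sigma^Z$-optimal sets.

Conversely, suppose that $\sigma^{Z'}$ forces $e$ in. Let $S$ be $\sigma^{Z'}$-optimal, and let $Z=S\cap W$. No member lies between $Z$ and $Z\cup Y$, since it would be optimal and would omit $e$. By the Matrix Property, some nonzero $x$ supported in $Z$ is orthogonal to all columns in $Z\cup Y$. Since $S$ lies between $Z$ and $(Z\cup Y)+e$, the vector $x$ is not orthogonal to column $e$.

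Thus $x$ satisfies (2), and every clause has an occurrence $p$ with $x_p\ne0$. Suppose that two such occurrences $p$ and $q$ conflict. Then $x_{(q,p)}\neq0$, so $(q,p)\in Z$. Column $(q,p)$ then gives $x_{(p,q)}=0$, contrary to $x_p\ne0$. So all of these occurrences can be made true, and the formula is satisfiable. ♦

## 4. ORACLE LOWER BOUNDS FOR DELTA-MATROIDS AND GREEDOIDS

Here an algorithm knows $J$, $e$ and the intervals, and learns about $\mathbf F$ through *calls*. A call may ask whether a given set is a member. It may instead submit any cost vector, not necessarily a scenario, and receive the lexicographically first optimal member.

**Lemma 6.** *Let $\mathbf F_1,\dots,\mathbf F_N$ be subcollections of $\mathbf F_0$ such that the differences $\mathbf F_0\setminus\mathbf F_i$ are pairwise disjoint. A deterministic algorithm that rejects $\mathbf F_0$ and accepts every other $\mathbf F_i$ makes at least $N$ calls on $\mathbf F_0$. A randomized one with error probability at most $1/3$ makes at least $N/3$ calls in expectation.*

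**Proof.** Each call on $\mathbf F_0$ names one set, either the set queried or the set returned. The reply is the same for $\mathbf F_i$ unless that set lies in $\mathbf F_0\setminus\mathbf F_i$. So, for each $i$, the run on $\mathbf F_0$ must name such a set. In the randomized case it must do so with probability at least $1/3$. Sum over $i$. ♦

**Theorem 4.** *Fix any $l$, $u$ and $e$ with $l_e>0$. A deterministic algorithm for the Weighted Preprocessing Problem on delta-matroids needs $2^{|W|}$ calls in the worst case. If some element is narrow, the same holds on even delta-matroids.*

**Proof.** Let $\mathbf F_0$ consist of all subsets of $W+e$. For $Z\subseteq W$, let $\mathbf F_Z=\mathbf F_0\setminus\{Z\}$. To check the exchange axiom for $\mathbf F_Z$, take $x'=x$ unless $S\oplus\{x\}=Z$. In that case $S\oplus T$ has a second element, because $T\ne Z$, and this element serves as $x'$.

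If $y$ is narrow, we may instead let $\mathbf F_0$ consist of the even subsets of $W\cup\{e,y\}$. We obtain $\mathbf F_Z$ by removing whichever of $Z$ and $Z+y$ is even. The axiom is trivial if $|S\oplus T|=2$. Otherwise there are at least three choices of $x'\ne x$, and at most one of them produces the removed set.

In both constructions, $\mathbf F_0$ has exactly two $\sigma^Z$-optimal sets for each $Z$. One contains $e$, and the other is the set removed in $\mathbf F_Z$. By Lemma 4, the answer is no for $\mathbf F_0$ and yes for every $\mathbf F_Z$. Apply Lemma 6. ♦

The same collections give lower bounds for approximation. Let $c=(R+1)\chi$, let $r_j=R$ on $W$, and let $r_j=1$ elsewhere.

With $W=J\setminus\{e\}$, the first construction has $K^*\le1$ for each $\mathbf F_Z$ and $K^*\ge R+1$ for $\mathbf F_0$. So any factor below $R+1$ needs $2^{n-1}$ calls. With $W=J\setminus\{e,y\}$ and $R>1$, the second construction shows that any factor below $(R+1)/2$ needs $2^{n-2}$ calls on even delta-matroids.

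### Greedoids.

A *greedoid* is a collection that contains $\emptyset$ and has the following property. For members $S$ and $T$ with $|S|>|T|$, there is an $x\in S\setminus T$ such that $T+x$ is a member. Its largest members are its *bases*. One may optimize over all members or over the bases, and we treat both cases. Part (a) below also shows that the lattice theorem of [14] fails if only closure under union is assumed.

**Theorem 5.** *Let $n=2k+2$, where $k\ge1$. A deterministic algorithm for the unweighted problem needs $\binom{2k}{k}$ calls in the worst case if $\mathbf F$ is known to be (a) a greedoid closed under union, or (b) the collection of bases of a greedoid.*

**Proof.** Let $J=U\cup\{e,f\}$ with $|U|=2k$, and let $K=1$. Below, $X$ and $Z$ range over the $k$-subsets of $U$.

(a) Let $\mathbf F_0=\{S: f\notin S\text{ or }|S\cap U|\ge k\}$, and let $\mathbf F_Z=\mathbf F_0\setminus\{Z+f\}$. The set $Z+f$ is minimal among the members of $\mathbf F_0$ that contain $f$. Hence all of these collections are closed under union, and under adding any element other than $f$. They are greedoids: if $S\setminus T=\{f\}$ then $T+f=S\cup T$, and otherwise we may add an element other than $f$.

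Let $c_e=2$, let $c_f=-2$, and let $c=0$ on $U$. In $\mathbf F_0$, removing $e$ from a member always lowers its cost, so the answer is no.

For $\mathbf F_Z$, let $d$ be $-1$ on $Z+f$ and $+1$ elsewhere. Every set other than $Z+f$ costs at least $-k$, and the member $Z\cup\{e,f\}$ costs exactly $-k$. So the answer is yes.

(b) Let $\mathbf G_0$ consist of the subsets of $U+e$ of size at most $k$, together with all sets $X+e$ and $X+f$. Let $\mathbf G_Z=\mathbf G_0\setminus\{Z,\ Z+f\}$. We check that $\mathbf G_Z$ is a greedoid; the same cases cover $\mathbf G_0$. Let $S$ and $T$ be members with $|S|>|T|$.

- If $|T|=k$ and $T\subseteq U$, add whichever of $e$ and $f$ is in $S$.
- If $|T|=k$ and $e\in T$, add an element of $(S\cap U)\setminus T$.
- If $|T|<k$, let $S'=S\setminus\{f\}$, so that $|S'|>|T|$ and $S'\ne Z$. If $S'\setminus T$ has a single element $x$, then $T+x=S'$ is a member. Otherwise there are two choices of $x$, and at most one gives $T+x=Z$.

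Let $c=3\chi$. In a basis of $\mathbf G_0$, replacing $e$ by $f$ always lowers the cost, so the answer is no.

For $\mathbf G_Z$, let $d_e=2$, let $d=-1$ on $Z$, and let $d=1$ elsewhere. The basis $Z+e$ costs $2-k$, and every other basis costs at least $3-k$. So the answer is yes.

In both parts, Lemma 6 completes the proof. ♦

## 5. THE PREPROCESSING PROBLEM FOR A DELTA-MATROID

We now match the bound of Theorem 4. A pattern $\sigma$ forces $e$ in exactly when an optimal set for $2\sigma+\chi$ contains $e$. It forces $e$ out exactly when an optimal set for $2\sigma-\chi$ omits $e$. So each forcing test below takes one call.

**Algorithm 1. The Weighted Preprocessing Problem for a Delta-Matroid.**

**begin**

**if** $l_e\le0$, **then**

- for $j\ne e$, let $\sigma_j$ be $1$ if $l_j>|l_e|$, be $-1$ if $u_j<-|l_e|$, and be $0$ otherwise;
- answer yes unless the pattern $\sigma$ forces $e$ out;

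**else if** $\mathbf F$ is known to be even and no element is narrow, **then**

- let $\sigma$ be $1$ on the positive elements, $-1$ on the negative elements, and $0$ elsewhere;
- answer yes unless $\sigma$ forces $e$ out;

**else** answer yes exactly when $\sigma^Z$ forces $e$ in for some $Z\subseteq W$;

**end**

**Theorem 6.** *Algorithm 1 is correct. For every $l$, $u$ and $e$, the least worst-case number of calls made by a deterministic algorithm is as follows.*

*(a) On delta-matroids it is $2^{|W|}$ if $l_e>0$, and $1$ otherwise.*

*(b) On even delta-matroids it is $2^{|W|}$ if $l_e>0$ and some element is narrow, and $1$ otherwise.*

*In particular, one call suffices on even delta-matroids whenever no interval lies in the interior of another.*

**Proof.** Consider the first branch, and suppose that $\sigma$ forces $e$ out. For $t$ slightly larger than $|l_e|$, every scenario $d$ has $\sigma\preceq\pi(d,t)$. By Lemmas 2(a) and 3, $\tau(d)\le-t<l_e$, and the answer is no.

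Suppose instead that $\sigma$ does not force $e$ out. Let each $d_j$ be the point of $[l_j,u_j]$ nearest to $0$. For all $t>|l_e|$ we have $\pi(d,t)\preceq\sigma$, and hence $\tau(d)>-t$. So $\tau(d)\ge l_e$, and the answer is yes.

Consider the second branch. If $\sigma$ forces $e$ out, then so does every $\sigma^Z$, and the answer is no by Lemma 4. Otherwise let $S$ be a $\sigma$-optimal set containing $e$, and let $Z=S\cap W$. The set $S$ minimizes $\sigma^Z-\sigma$ over all subsets of $J$, so it is $\sigma^Z$-optimal. Since no element is narrow, Lemma 2(b) shows that $\sigma^Z$ forces $e$ in. So the answer is yes.

The third branch is Lemma 4.

The lower bounds of $2^{|W|}$ are Theorem 4. One call is always needed to distinguish $\{\emptyset\}$ from $\{\{e\}\}$. Finally, a narrow interval lies in the interior of every wide interval. So under the last hypothesis, if $l_e>0$, then either no element is narrow or $W=\emptyset$. ♦

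## 6. THE RADIUS OF AN ELEMENT

Suppose that $e$ lies in some member of $\mathbf F$, and let

$$\Delta=\min\{c(S):S\in\mathbf F,\ e\in S\}-\min\{c(S):S\in\mathbf F\}.$$

This number takes two optimizations to compute. We show that it determines the radius to within the factors of Theorem 2.

**Lemma 7.** *Let $\mathbf F$ be a delta-matroid in which $e$ lies in some but not all members.*

*(a) For all $d$ and $d'$, we have $|\tau(d)-\tau(d')|\le\|d-d'\|_\infty$.*

*(b) If $\mathbf F$ is even, then for all $d$ and $\kappa>0$ there is a $d'$ with $\|d-d'\|_\infty\le\kappa$ and $\tau(d')\ge\tau(d)+\kappa$.*

**Proof.** (a) Let $\kappa=\|d-d'\|_\infty$. If $\tau(d)=\theta>\kappa$, then $\pi(d,\theta)\preceq\pi(d',\theta-\kappa)$. By Lemmas 2(a) and 3, $\tau(d')\ge\theta-\kappa$. It follows that the inequality in (a) holds for the function $\max(\tau,0)$. By symmetry it holds for $\min(\tau,0)$.

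This proves (a) unless $\tau(d)$ and $\tau(d')$ have opposite signs. In that case the continuous function $\tau$ vanishes at a point of the segment from $d$ to $d'$, and we add the inequalities for the two parts of the segment.

(b) Suppose first that $\tau(d)=\theta>0$. Let $d'=d+\kappa\,\pi(d,\theta)$. Then $\pi(d',\theta+\kappa)=\pi(d,\theta)$, and Lemma 3 gives $\tau(d')\ge\theta+\kappa$.

Suppose next that $\tau(d)=0$. We may assume that $d_e=0$, so that some $d$-optimal set $S$ contains $e$. By Lemma 1, $S$ is optimal for the vector of signs of $d$. Form a pattern $\sigma$ from this vector by replacing each zero at an element $j\ne e$ by $-1$ if $j\in S$, and by $+1$ otherwise. Then $S$ is $\sigma$-optimal, so $\sigma$ forces $e$ in by Lemma 2(b). For $d'=d+\kappa\sigma$ we have $\pi(d',\kappa)=\sigma$, and hence $\tau(d')\ge\kappa$.

Finally, suppose that $\tau(d)=-\theta<0$, and let $\lambda=\min(\kappa,\theta)$. Obtain $d'$ by moving each entry of $d$ a distance $\lambda$ toward $0$, stopping if it reaches $0$. For $t>\theta-\lambda$, the pattern $\pi(d',t)=\pi(d,t+\lambda)$ does not force $e$ out. So $\tau(d')\ge-\theta+\lambda$. If $\lambda<\kappa$, then $\tau(d')\ge0$, and we apply one of the first two cases with $\kappa-\lambda$. ♦

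**Theorem 7.** *Let $\mathbf F$ be a delta-matroid in which some member contains $e$, and let $1\le r_j\le R$ for all $j$. Then*

$$\frac{\Delta}{r_e+R}\le K^*\le\frac{\Delta}{r_e}.$$

*If $\mathbf F$ is even, then also $K^*\le\Delta/(r_e+1)$. Hence two optimizations approximate $K^*$ within $R+1$, and within $(R+1)/2$ if $\mathbf F$ is even. In the unweighted even case, the answer is yes if and only if $\Delta\le2K$.*

**Proof.** If $\Delta=0$, then the answer is yes for every $K$. Otherwise Lemma 7 applies, and $\Delta=c_e-\tau(c)$. The answer at $K$ is yes exactly when some scenario has $\tau(d)\ge c_e-Kr_e$.

By Lemma 7(a), every scenario has $\tau(d)\le\tau(c)+KR$. This gives the lower bound. The scenario $c$ gives a yes answer at $K=\Delta/r_e$. If $\mathbf F$ is even, then Lemma 7(b) supplies a scenario with $\tau(d)\ge\tau(c)+K$. This gives a yes answer at $K=\Delta/(r_e+1)$.

The ratios of the upper bounds to the lower bound are $(r_e+R)/r_e$ and $(r_e+R)/(r_e+1)$. Both are largest when $r_e=1$. When $R=1$, the bounds for the even case coincide at $\Delta/2$. ♦

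## 7. SUMMARY AND CONCLUSIONS

The matroid theorem of Lai and Orlin extends to even delta-matroids when the intervals have equal length and one element is required. Dropping evenness, equal lengths, or the restriction to one element gives an NP-complete problem about matchings.

For one required element, we have found the exact deterministic oracle complexity for every system of intervals. We have also found the best efficient approximation factors for the radius, unless P = NP. They are $(R+1)/2$ for even delta-matroids and $R+1$ for all delta-matroids. For greedoids, no polynomial number of optimization calls suffices, whether one optimizes over all members or only over the bases.

## References.

[1] E. Balas and W. R. Pulleyblank, The perfectly matchable subgraph polytope of an arbitrary graph. *Combinatorica* **9** (1989) 321-337.

[2] K. Bérczi, M. Mendoza-Cadena, and J. A. Soto, Subset-constrained inverse matroid optimization. arXiv:2507.00930.

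[3] A. Bouchet, Greedy algorithm and symmetric matroids. *Mathematical Programming* **38** (1987) 147-159.

[4] A. Bouchet, Representability of Δ-matroids. *Colloquia Mathematica Societatis János Bolyai* **52** (1988) 167-182.

[5] A. Bouchet, Matchings and Δ-matroids. *Discrete Applied Mathematics* **24** (1989) 55-62.

[6] A. Bouchet, Multimatroids III. Tightness and fundamental graphs. *European Journal of Combinatorics* **22** (2001) 657-677.

[7] R. Chandrasekaran and S. N. Kabadi, Pseudomatroids. *Discrete Mathematics* **71** (1988) 205-217.

[8] D. Funk, D. Mayhew, and S. D. Noble, How many delta-matroids are there? *European Journal of Combinatorics* **69** (2018) 149-158.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

[10] J. F. Geelen, S. Iwata, and K. Murota, The linear delta-matroid parity problem. *Journal of Combinatorial Theory, Series B* **88** (2003) 377-398.

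[11] C. Grüne, D. Henke, B. Johannes, E. Ley, M. Merkert, J. B. Orlin, and L. Wulf, On the complexity of partial inverse problems. arXiv:2612.35701.

[12] P. M. Jensen and B. Korte, Complexity of matroid property algorithms. *SIAM Journal on Computing* **11** (1982) 184-190.

[13] A. Kasperski and P. Zieliński, On combinatorial optimization problems on matroids with uncertain weights. *European Journal of Operational Research* **177** (2007) 851-864.

[14] T.-C. Lai and J. B. Orlin, The complexity of preprocessing. Working paper, October 2003.

[15] T.-C. Lai and Y. N. Sotskov, Sequencing with uncertain numerical data for makespan minimization. *Journal of the Operational Research Society* **50** (1999) 230-243.

[16] L. Lovász, The matroid matching problem. In *Algebraic Methods in Graph Theory*, North-Holland, 1981, 495-517.

[17] H. Yaman, O. E. Karaşan, and M. Ç. Pınar, The robust spanning tree problem with interval data. *Operations Research Letters* **29** (2001) 31-40.
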